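\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Rd}{R_{\mathrm{dec}}}
\begin{document}
\title{On Secure Coded Caching with Uncoded Placement: Asymptotic Optimality of the Decentralized Rate for Large Libraries and Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching lowers peak traffic by serving several users with one signal, but such a signal may disclose their demands. Cheng, Liang and Wei asked for secure, demand-private schemes whose rate and subpacketization do not depend on the file number $N$. They constructed such schemes with uncoded placement for memory ratios $\mu>1/2$. We study the best rate of all schemes with uncoded placement, when packets are long, keys and headers are free, and privacy must hold for every realization of the library. Suppose that there are $K$ users and that any $c$ of them may collude. We prove that if $K$, $N/K$ and $c/\sqrt K$ tend to infinity, then the minimum rate is
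$(1-o(1))\frac{1-\mu}{\mu}(1-(1-\mu)^K)$, uniformly in $\mu$. This is the rate of decentralized coded caching. The converse covers nonlinear delivery, and the rate is approached at every memory ratio with subpacketization independent of $N$. In this limit uncoded placement can need more than $1.29$ times the rate of coded placement. Without collusion, for distinct demands and $N\to\infty$, we determine the whole two-user tradeoff, whose nontrivial part is an arc of an ellipse, and we determine the $K$-user rate up to $O(\mu^3)$ for every fixed $K$.
\end{abstract}

\begin{IEEEkeywords}
Coded caching, private demands, colluding users, uncoded placement, placement delivery array, converse bound
\end{IEEEkeywords}

\section{Introduction}
A content delivery network is overloaded for a few hours each day and has spare capacity for the rest. Caches let a server use the quiet hours to store data near its users, and coding lets it turn those data into multicast opportunities later. This paper asks how much of the multicast gain survives when users must not learn one another's requests.

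\subsection{Coded caching system}
In the model of Maddah-Ali and Niesen \cite{MN}, a server with $N$ files is connected to $K$ users by a shared link. Each user can store $M=\mu N$ files. A scheme has two phases.
\begin{itemize}
\item Placement phase: Before the demands are known, every file is cut into $F$ packets and the caches are filled. The number $F$ is the subpacketization. The placement is \emph{uncoded} if the caches hold plain copies of packets.
\item Delivery phase: Each user requests a file, and one broadcast must satisfy all requests. Its length, measured in files, is the transmission rate $R$.
\end{itemize}

When $K\mu$ is an integer, the MN scheme of \cite{MN} has rate $K(1-\mu)/(1+K\mu)$. This is optimal under uncoded placement if $N\ge K$ \cite{WTP,YMA}. The scheme relies on carefully coordinated caches. If the users fill their caches independently at random, the decentralized scheme of \cite{MNdec} has the larger rate
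\begin{equation}\label{eq-dec}
\Rd(K,\mu)=\frac{1-\mu}{\mu}\left(1-(1-\mu)^K\right).
\end{equation}

\subsection{Secure coded caching}
Sengupta et al. \cite{STC} protected the files from wiretappers by encrypting each coded signal with a cached key. Wan and Caire \cite{WC} formulated the privacy of demands. They and Kamath \cite{Kamath} achieved it with virtual users, an idea going back to \cite{EE}, and Aravind et al. \cite{AST} applied this method to placement delivery arrays with $KN$ columns. The subpacketization of these schemes grows with $N$. A second scheme in \cite{WC} avoids that growth for $\mu\ge1/2$ by MDS-coded placement.

Cheng, Liang and Wei \cite{CLW} combined the two requirements, left the keys out of the memory budget, and asked for a rate and a subpacketization independent of $N$. Their secure placement delivery arrays (SPDAs) achieve this with uncoded placement. Two questions remain. First, an SPDA needs $\mu\ge 1/2$. Below that value \cite[Remark 2]{CLW} unicasts part of every requested file, at a cost of at least $K(1-2\mu)$. Second, the lower bound of \cite{CLW} applies only to schemes realized by SPDAs, so the best rate in their setting is unknown.

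With coded placement the situation is better understood. Yan and Tuninetti \cite{YT} reach the MN rate, with privacy against every coalition, by adding at most one file of coded data to each cache. Gholami et al. \cite{GWSJC} generalized their scheme using private information retrieval. Table \ref{tab-known} lists three of these schemes.

\begin{table}[!htbp]
\centering
\caption{Some known schemes with private demands, $N>K$}\label{tab-known}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Scheme & Placement & Memory ratio $\mu$ & Rate $R$ & Subpacketization $F$\\ \hline
Virtual users \cite{WC,Kamath} & uncoded & $\frac{t}{KN}$ & $\frac{KN-t}{t+1}$ & $\binom{KN}{t}$\\ \hline
SPDA, $(t+1)\mid K$ \cite{CLW} & uncoded & $\frac{K}{2K-t}$ & $\frac{K-t}{t+1}\cdot\frac{K}{2K-t}$ & $\binom Kt+\binom{K-1}{t}$\\ \hline
Privacy keys \cite{YT} & coded & $\frac tK+\frac{K-t}{KN}$ & $\frac{K-t}{t+1}$ & $\binom Kt$\\ \hline
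\end{tabular}
\end{table}

Exact tradeoffs are known for two users \cite{GRKDK} and for large caches \cite{XCCX}. They allow coded placement, and they require privacy only on average over a random library. Converses that combine privacy, collusion and uncoded placement appear in \cite{D2D} for device-to-device networks. For the shared link with free keys and a large library, we know of no earlier lower bound that exceeds the MN rate by a constant factor. By \cite{YT}, any such bound must use both privacy and the uncoded placement.

\subsection{Contributions and organization}
Let $R_c^*$ be the minimum rate under uncoded placement when the demands are hidden from every coalition of at most $c$ users, for every realization of the library. Packets are long, keys and headers are free, and the delivery is arbitrary. Our main result is
\[
R_c^*=(1-o(1))\,\Rd(K,\mu)\qquad\text{as }K,\ N/K,\ c/\sqrt K\to\infty ,
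\]
uniformly in $\mu$. In this limit privacy removes the advantage of coordinating uncoded caches. The matching scheme works at every memory ratio with a subpacketization independent of $N$.

For $c=1$, the case considered in \cite{CLW}, we solve the two-user problem for distinct demands and $N\to\infty$. For $c=1$ and $K\ge3$ our bounds agree to second order in $\mu$, but they do not meet in general. Table \ref{tab-main} collects the results.

\begin{table}[!htbp]
\centering
\caption{The main results, all for uncoded placement}\label{tab-main}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Result & Setting & Conclusion\\ \hline
Corollary \ref{cor-dec} & all $K,N,\mu,c$, all demands & rate $\Rd+\varepsilon$ with $F$ independent of $N$\\ \hline
Theorem \ref{th-main} & $N>K$ & $R_c^*\ge(1-K^{-1/2})(1-\frac KN)\tanh^2(\frac{c}{\sqrt K})\,\Rd$\\ \hline
Theorem \ref{th-two} & $K=2$, $\mu\le\frac23$, distinct demands, $N\to\infty$ & $R_1^*\to\frac12\big(5(1-\mu)-\sqrt{(1-\mu)(1+3\mu)}\big)$\\ \hline
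Corollary \ref{cor-small} & fixed $K$, any $c$, distinct demands, $N\to\infty$ & $R_c^*$ determined up to $O(\mu^3)$\\ \hline
\end{tabular}
\end{table}

Section \ref{sec-model} defines the model. Section \ref{sec-schemes} constructs the schemes, and Section \ref{sec-lower} proves the lower bounds. Section \ref{sec-opt} combines them and compares the outcome with earlier schemes. Section \ref{sec-conclusion} concludes.

\section{System model with security}\label{sec-model}
We write $[K]=\{1,\ldots,K\}$ and $x^+=\max\{x,0\}$. Logarithms are binary, and $\binom nt=0$ unless $0\le t\le n$. Throughout, $K\ge2$ and $0<\mu<1$. For $0\le p\le1$ let
\[
G_j(p)=\sum_{s=0}^{j-1}(1-p)^s .
\]
This function is convex and nonincreasing, $pG_j(p)=1-(1-p)^j$, and $\Rd=(1-\mu)G_K(\mu)$.

The library $W$ consists of independent uniform packets $W_{n,j}$ of $b$ bits, indexed by $\Omega=[N]\times[F]$. File $n$ occupies $\Omega_n=\{n\}\times[F]$. For $Q\subseteq\Omega$, $W_Q$ denotes the packets indexed by $Q$. The server has finite-valued private randomness, independent of the library and the demands.
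\begin{itemize}
\item {\bf Placement Phase:} From its randomness the server chooses sets $C_k\subseteq\Omega$ with $|C_k|\le MF$. User $k$ learns $C_k$ and stores $W_{C_k}$. The sets may be correlated and may treat different files differently. The user also receives keys, which are arbitrary functions of the randomness.
\item {\bf Delivery Phase:} The users secretly send their demands $\dd=(d_1,\ldots,d_K)$. The server broadcasts $X$, an arbitrary function of $W$, $\dd$ and the randomness, taking at most $2^{RFb}$ values. It may also send public or secret headers, which depend only on $\dd$ and the randomness.
\end{itemize}
As in \cite{CLW}, keys and headers are not charged. Let $J_k$ consist of $C_k$ and all keys and headers available to user $k$. For each $\dd$, the tuple $J=(J_1,\ldots,J_K)$ is independent of $W$.

\begin{definition}\label{def-private}
Let $1\le c\le K-1$. A scheme is \emph{$c$-private} if the following conditions hold as $\dd$ ranges over the vectors with distinct entries.
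\begin{itemize}
\item[C1.] File $d_k$ is a function of $(d_k,J_k,X,W_{C_k})$ for every $k$.
\item[C2.] For every $\U\subseteq[K]$ with $|\U|\le c$, the distribution of $(J_\U,X,W)$ depends on $\dd$ only through $\dd_\U$.
\end{itemize}
It is $c$-private \emph{for all demands} if these conditions hold on all of $[N]^K$. It is \emph{secure} if $X$ and the public headers are jointly independent of $W$.
\end{definition}

Call $R$ \emph{achievable} if, for some $F$, secure $c$-private schemes of rate $R$ exist for arbitrarily large $b$. For $N>K$, let $R_c^*=R_c^*(K,N,\mu)$ be the infimum of the achievable rates. It is nondecreasing in $c$.

\begin{remark}
Distinct demands are also assumed in \cite{CLW}, and this assumption only strengthens a lower bound. Long packets are the usual justification for neglecting headers. Condition C2 is the privacy notion of \cite{YT}: it holds for each realization of $W$, as does any privacy guarantee derived from packet indices alone. The choice matters. Under privacy on average over $W$, two users can reach $(\mu,R)=(1/3,1)$ with uncoded placement \cite{GRKDK}, which is below the curve of Theorem \ref{th-two}.
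\end{remark}

\section{Coded caching schemes with private demands}\label{sec-schemes}
Our first construction uses only $L$ virtual users for each real user, where $L$ is independent of $N$. Each virtual user asks for the sum of a block of files. The blocks are chosen as in the Partition and Code scheme of Kadhe et al. \cite{Kadhe} for private information retrieval with side information. Hiding a demand in a sum of files is also the idea behind \cite{YT,GWSJC}. Here the sum is resolved with uncoded side information.

\subsection{Placement delivery array}
\begin{definition}[\cite{YCTC}]
A $(K',F,Z,S)$ placement delivery array (PDA) is an $F\times K'$ array $\mathbf P=(p_{j,v})$ over $\{*\}\cup[S]$ with $Z$ stars in each column, in which every integer occurs, and in which $p_{j,v'}=p_{j',v}=*$ whenever two different cells $(j,v)$ and $(j',v')$ contain the same integer.
\end{definition}

We take $K'=KL$ and label the columns by $[K]\times[L]$. Let $S'$ be the largest number of different integers in $K$ columns of the form $(1,\ell_1),\ldots,(K,\ell_K)$.

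\subsection{Private coded caching scheme realized by a PDA}
Put $h=\lceil N/L\rceil$ and pad the library to $Lh$ files with all-zero files. The broadcast has $S'$ slots of one packet each.
\begin{itemize}
\item[1.] {\bf Placement Phase:} Independently for each $k$, choose a uniform column $v_k\in\{k\}\times[L]$ and, independently of it, a uniform $(h-1)$-subset $H_k\subseteq[Lh]$. User $k$ learns $v_k$ and $H_k$. It stores the files in $H_k$ completely, and every packet $W_{n,j}$ with $p_{j,v_k}=*$.

Call an integer \emph{active} if it occurs in one of the columns $v_1,\ldots,v_K$. The active integers receive distinct slots uniformly at random, and independent uniform $b$-bit keys $T_s$. User $k$ gets the slots and keys of the integers in column $v_k$.
\item[2.] {\bf Delivery Phase:} For each $k$, let $\mathcal B_{v_k}=H_k\cup\{d_k\}$ if $d_k\notin H_k$. Otherwise obtain $\mathcal B_{v_k}$ by adding a uniformly chosen new element to $H_k$. Distribute the other files uniformly among the other $L-1$ columns in $\{k\}\times[L]$, with $h$ files each. The resulting ordered partition $\Pi_k=(\mathcal B_{(k,1)},\ldots,\mathcal B_{(k,L)})$ is a public header. The slot of an active integer $s$ carries
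\begin{equation}\label{eq-signal}
T_s\oplus\bigoplus_{(j,v):\,p_{j,v}=s}\ \bigoplus_{n\in\mathcal B_v}W_{n,j}.
\end{equation}
Unused slots carry independent uniform bits.
\end{itemize}

\begin{example}
Let $K=L=2$ and $N=4$. Use the array
\[
\begin{pmatrix}*&1&2&*\\ 2&*&*&1\end{pmatrix}
\]
with columns $(1,1),(1,2),(2,1),(2,2)$. Suppose that $v_1=(1,1)$, $H_1=\{3\}$, $v_2=(2,1)$, $H_2=\{1\}$ and $\dd=(1,2)$. One slot carries $T_2\oplus W_{1,2}\oplus W_{3,2}\oplus W_{1,1}\oplus W_{2,1}$, and the other carries random bits. User $1$ recovers $W_{1,2}$ and user $2$ recovers $W_{2,1}$. User $1$ sees $\Pi_2=(\{1,2\},\{3,4\})$, but knows neither the block of user $2$ nor the wanted file within it.
\end{example}

\begin{theorem}\label{th-PDA}
For every $N$, a $(KL,F,Z,S)$ PDA gives a secure scheme with uncoded placement that is $(K-1)$-private for all demands. Its memory ratio is at most $Z/F+1/L$, its rate is $S'/F$, and its subpacketization is $F$.
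\end{theorem}
\begin{proof}
The memory bound follows from $h-1<N/L$. Suppose $p_{j,v_k}=s$. Every other cell $(j',v')$ containing $s$ has $p_{j',v_k}=*$. So user $k$ can reduce \eqref{eq-signal} to $\bigoplus_{n\in\mathcal B_{v_k}}W_{n,j}$. If $d_k\notin H_k$, removing the files in $H_k$ leaves $W_{d_k,j}$. If $d_k\in H_k$, the file is already stored. Given $W$ and the partitions, the slots are independent and uniform, which proves security.

For privacy, note that the triples $(v_k,H_k,\Pi_k)$ are independent, and the distribution of the $k$-th depends only on $d_k$. By symmetry, $\mathcal B_{v_k}$ is uniform among the $h$-sets containing $d_k$. Its position in $\Pi_k$ is uniform and independent of it. Hence $\Pi_k$ is a uniform ordered partition into $h$-sets, whatever $d_k$ is. For a coalition $\U$, the joint distribution of its triples and all the partitions therefore depends only on $\dd_\U$.

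Now condition on $W$ and all the triples. The integers in the columns of the coalition have uniformly chosen distinct slots and independent uniform keys. The contents of these slots are given by \eqref{eq-signal}. Every other slot is uniform and independent of the rest of the coalition's view, since it is unused or encrypted by a key that the coalition lacks. This conditional distribution involves only $W$, the partitions and $(v_k)_{k\in\U}$. Thus C2 holds.
\end{proof}

\begin{corollary}\label{cor-dec}
For all $K$, $\mu$ and $\varepsilon>0$ there is an $F$ with the following property. For every $N$, some secure scheme with uncoded placement, memory ratio at most $\mu$ and subpacketization $F$ is $(K-1)$-private for all demands and has rate at most $\Rd(K,\mu)+\varepsilon$.
\end{corollary}
\begin{proof}
Use the MN array. Its rows are the $t$-subsets $A$ of $[K]\times[L]$. The entry in column $v$ is $*$ if $v\in A$, and is the label $A\cup\{v\}$ otherwise. Then $Z/F=t/(KL)$. Count the $(t+1)$-sets meeting $K$ given columns according to the first of these columns that they contain. This gives
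\[
\frac{S'}{F}=\sum_{j=1}^K\frac{\binom{KL-j}{t}}{\binom{KL}{t}}\le\sum_{j=1}^K\Big(1-\frac{t}{KL}\Big)^j .
\]
Take $L$ large and $t=\lfloor KL\mu\rfloor-K$. Then $Z/F+1/L\le\mu$, and the last sum tends to $\Rd$ as $L\to\infty$.
\end{proof}

\begin{remark}
The keys of a user occupy at most one file. The headers grow with $N$ but not with $b$. In contrast to \cite{CLW}, a user is not told who shares its keys. The lower bounds below hold whether or not it is told.
\end{remark}

\subsection{A scheme for distinct demands}
The two-user tradeoff needs a second scheme. Its subpacketization, which depends on $N$, and its memory ratio are those of the scheme of Wan and Caire quoted in \cite[Table I]{CLW}. Keys allow us to omit the signals that serve nobody.

\begin{theorem}\label{th-distinct}
For $N>K$ and $0\le t<N$ there is a secure $(K-1)$-private scheme with uncoded placement and
\[
F=\binom Nt-\binom{N-K-1}{t-K-1},\qquad 1-\frac MN=\frac1F\binom{N-1}{t},\qquad R=\frac1F\left(\binom N{t+1}-\binom{N-K}{t+1}\right).
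\]
\end{theorem}
\begin{proof}
Independently for each file, divide its packets uniformly at random into classes indexed by $\T\subseteq[K]$. Class $\T\ne[K]$ has size $\binom{N-K}{t-|\T|}$, and class $[K]$ has size $\binom{N-K-1}{t-K}$. The packets of class $\T$ are stored by the users in $\T$, who are not told the class. Vandermonde's identity gives the stated $F$ and $M$.

For $A\subseteq[N]$ put $\T(A)=\{k:d_k\in A\}$. There is one signal for each $(t+1)$-set $A$ with $\T(A)\neq\emptyset$. It is the XOR, over $n\in A$, of a packet $W_{n,j_n(A)}$ of class $\T(A\setminus\{n\})$. The maps $j_n$ are chosen independently and uniformly among the injective maps with this property. Such maps exist. If $n=d_k$, each class $\T\not\ni k$ is needed exactly $\binom{N-K}{t-|\T|}$ times. If $n$ is not requested, each class $\T$ is needed at most $\binom{N-K-1}{t-|\T|}$ times.

The number of signals with $\T(A)=\T$ does not depend on $\dd$. During placement, therefore, the slots can be divided uniformly at random among the nonempty sets $\T$, and an independent key for each slot can be given to its users. During delivery, each signal is encrypted in a slot of its set, using a uniform matching. Overall the signals are assigned to the slots by a uniform bijection. For each $A\ni d_k$, user $k$ is secretly told the slot and the indices $j_n(A)$. It stores every summand except that of file $d_k$, and so obtains all its missing packets.

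Fix a coalition $\U$ and a file $n$. The coalition sees its own cached sets in this file, and the map $j_n$ on the sets $A\ni n$ that meet $\{d_k:k\in\U\}$. The number of packets with a given set of holders in $\U$ is constant. The map is injective, and packet $j_n(A)$ has holders $\{k\in\U:d_k\in A\setminus\{n\}\}$ in $\U$. These constraints involve only $\dd_\U$. Permutations of $[F]$ act transitively on the configurations satisfying them, and they preserve the distribution. Hence the configuration is uniform, independently for different files. The argument for slots and keys in Theorem \ref{th-PDA} now gives C2 and security.
\end{proof}

Let $t=\lfloor pN\rfloor$ with $0<p<1$, and let $N\to\infty$. Then $F/\binom Nt\to1-p^{K+1}$. Thus $1-M/N\to(1+p+\cdots+p^K)^{-1}$ and $R/(1-M/N)\to G_K(p)$. Approaching a given memory ratio from below, we obtain for $\mu\le K/(K+1)$
\begin{equation}\label{eq-upper}
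\limsup_{N\to\infty}R_c^*\le(1-\mu)G_K(p),\qquad\text{where } p+p^2+\cdots+p^K=\frac{\mu}{1-\mu},\quad 0<p\le1.
\end{equation}
The choice $t=N-1$ gives $(\mu,R)=(\frac K{K+1},\frac1{K+1})$, the SPDA point with $t=K-1$ in Table \ref{tab-known}. Using this scheme on part of each file, and storing the rest at every user, gives
\begin{equation}\label{eq-large}
R_c^*\le1-\mu\qquad\text{for }\mu\ge K/(K+1).
\end{equation}

\section{The minimum transmission rate}\label{sec-lower}
The idea of the converse is as follows. Suppose that $j$ users extract $R_j$ files' worth of information from the broadcast. The next user can share in that information only through packets of its own file that they use in decoding. They do not know which file this is, so they must use equally many packets of every other unrequested file. We show that this amount is in effect at most $pR_j$ per file, with $p\approx\mu/(1-\mu)$. Hence $R_{j+1}\ge(1-\mu)+(1-p)R_j$, which is the recursion of decentralized caching.

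For a nonlinear scheme, ``the packets used in decoding'' must first be defined. We use information densities \cite{Han} and a chain of optimal subsets modeled on the principal partition of a submodular function \cite{Fuj}.

\subsection{Set functions of a scheme}
For a function $f$ on the subsets of $\Omega$, write $f(E|Q)=f(E\cup Q)-f(Q)$. Let $O_k=\Omega_{d_k}\setminus C_k$ index the packets that user $k$ needs.

\begin{lemma}\label{le-functions}
If $R$ is achievable with subpacketization $F$, then for every $\dd$ with distinct entries there are jointly distributed sets $C_1,\ldots,C_K\subseteq\Omega$ and set functions $f,f_1,\ldots,f_K$ with the following properties.
\begin{itemize}
\item[P1.] $f(\emptyset)=f_k(\emptyset)=0$, $f(\Omega)\le RF$ and $|C_k|\le MF$.
\item[P2.] If $Q'\subseteq Q$ and $E\cap Q=\emptyset$, then $0\le f_k(E|Q')\le f_k(E|Q)\le f(E|Q)\le|E|$.
\item[P3.] $f_k(O_k|C_k)=|O_k|$.
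\item[P4.] If $|\U|\le c$, the distribution of $(C_k,f_k)_{k\in\U}$ depends only on $\dd_\U$.
\item[P5.] The distribution of $(C_1,\ldots,C_K)$ does not depend on $\dd$.
\end{itemize}
\end{lemma}
\begin{proof}
For a scheme with packet length $b$ and a fixed $\dd$, define
\[
f_k(Q)=|Q|+\tfrac1b\log\Pr(W_Q|X,J_k),\qquad f(Q)=|Q|+\tfrac1b\log\Pr(W_Q|X,J).
\]
The probabilities are evaluated at the realized values, so these functions are random. The chain rule gives $f_k(E|Q)=|E|+\frac1b\log\Pr(W_E|W_Q,X,J_k)$ for disjoint $E$ and $Q$, and likewise for $f$. In particular $f(E|Q)\le|E|$. Since $J_k$ determines $C_k$, C1 gives P3. By C2 for $\U=\{k\}$, the pair $(C_k,f_k)$ is a fixed function of $(d_k,J_k,X,W)$. So C2 gives P4. Property P5 holds because placement precedes the demands.

If $q(\cdot|\cdot)$ is any conditional probability mass function, then $\E[q(V|V')/\Pr(V|V')]\le1$ for discrete $V,V'$. Hence each of
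\[
\frac{2^{-b|E|}}{\Pr(W_E|W_{Q'},X,J_k)},\quad
\frac{\Pr(W_E|W_{Q'},X,J_k)}{\Pr(W_E|W_Q,X,J_k)},\quad
\frac{\Pr(W_E|W_Q,X,J_k)}{\Pr(W_E|W_Q,X,J)},\quad
\frac{2^{-RFb}}{\Pr(X|J)}
\]
has expectation at most $1$, and exceeds $2^{\sqrt b}$ with probability at most $2^{-\sqrt b}$. Since $J$ and $W$ are independent,
\[
f(\Omega)=\frac1b\log\frac{\Pr(X|W,J)}{\Pr(X|J)}\le-\frac1b\log\Pr(X|J).
\]
The number of choices of $(k,E,Q',Q)$ does not depend on $b$. So with probability tending to $1$, all inequalities in P1 and P2 hold up to an error $b^{-1/2}$.

In particular, the distributions of these tuples are tight in a fixed finite-dimensional space. Choose a subsequence of packet lengths along which they converge weakly for each of the finitely many $\dd$. The limits satisfy P1--P3 almost surely. The equalities of distributions in P4 and P5 pass to the limit.
\end{proof}

From now on we use only P1--P5. By P2, all the functions are nondecreasing. Renumbering the users by an independent uniform permutation preserves P1--P5. We do so, and take $\dd$ uniform among the vectors with distinct entries. The users are then exchangeable.

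For $Y\subseteq C_k$, put $g_k(Y)=f_k(O_k|Y)$. This measures what user $k$ learns about its missing packets from the part $Y$ of its cache. It is nonnegative and nondecreasing by P2. Fix $\theta>0$ and an integer $r\ge1$. Let $Y_k^{r+1}=C_k$. For $i=r,r-1,\ldots,0$, choose $Y_k^i$ to maximize
\[
i\theta\,g_k(Y)-|Y|\qquad\text{over }Y\subseteq Y_k^{i+1},
\]
breaking ties by a fixed order. Then $Y_k^0=\emptyset$, and the chain is a function of $(d_k,C_k,f_k)$. The optimality of $Y_k^i$ and of $Y_k^{i-1}$ gives, respectively,
\begin{align}
|Y_k^i\setminus Q|&\le i\theta\big(g_k(Y_k^i)-g_k(Q)\big) &&(Q\subseteq Y_k^i,\ i\le r),\label{eq-opt1}\\
|Y_k^i\setminus Y_k^{i-1}|&\ge(i-1)\theta\big(g_k(Y_k^i)-g_k(Y_k^{i-1})\big) &&(1\le i\le r+1).\label{eq-opt2}
\end{align}
Define
\[
V_j^i=\bigcup_{k\le j}(Y_k^i\cup O_k),\qquad \Phi_j^i=\frac{\E f(V_j^i)}{F},\qquad \alpha_i=\frac{\E g_k(Y_k^i)}{F}.
\]
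Put $a_0=\alpha_0$ and $a_i=\alpha_i-\alpha_{i-1}$ for $i\ge1$. These numbers are nonnegative. By P3 and P5 their sum is
\begin{equation}\label{eq-a}
a:=\alpha_{r+1}=1-\frac{\E|C_k|}{NF}\in[1-\mu,1].
\end{equation}

\begin{lemma}\label{le-layers}
The following inequalities hold almost surely.
\begin{itemize}
\item[(a)] For $1\le i\le r$ and $j\le K$, \ $|V_j^i\setminus V_j^{i-1}|\le i\theta\big(f(V_j^i)-f(V_j^{i-1})\big)$.
\item[(b)] For $0\le i\le i'\le r+1$ and $0\le j<K$, \ $f(V_{j+1}^{i'})\ge f(V_j^i)+g_{j+1}(Y_{j+1}^{i'})-|V_j^i\cap O_{j+1}|$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), start with $V_j^{i-1}$ and add $Y_1^i,\ldots,Y_j^i$ one at a time. Suppose that $Y=Y_k^i$ is added to the current set $V$, and put $Q=Y\cap V$. Since $O_k\subseteq V$, P2 gives
\begin{align*}
f(Y\setminus V|V)&\ge f_k(Y\cup O_k)-f_k(Q\cup O_k)\\
&=g_k(Y)-g_k(Q)+f_k(Y)-f_k(Q)\ \ge\ g_k(Y)-g_k(Q).
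\end{align*}
By \eqref{eq-opt1} this is at least $|Y\setminus V|/(i\theta)$. Summing over the additions proves (a).

For (b), put $k=j+1$, $V=V_j^i$ and $Y=Y_k^{i'}$. The sets $Y$ and $O_k$ are disjoint. By P2,
\begin{align*}
f(V_{j+1}^{i'})-f(V)&\ge f(O_k\setminus V\,|\,V\cup Y)\ \ge\ f_k(O_k\setminus V\,|\,Y\cup(O_k\cap V))\\
&=g_k(Y)-f_k(O_k\cap V|Y)\ \ge\ g_k(Y)-|O_k\cap V|.\qedhere
\end{align*}
\end{proof}

The next bound is that of \cite{WTP,YMA}. We include its short proof for the present model. Let $\pi_t$ be the expected fraction of $\Omega$ cached by exactly $t$ users, so that $\sum_tt\pi_t=K(1-a)$.

\begin{lemma}\label{le-MN}
Every achievable rate satisfies
\[
R\ge\sum_{t=0}^K\pi_t\frac{K-t}{t+1}\ge\max\left\{1-\mu,\ \frac{K(1-\mu)}{1+K\mu}\right\}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{le-layers}(b) with $i=i'=r+1$. As the demands are distinct, P1 and P3 give
$RF\ge\sum_{j=1}^K|\Omega_{d_j}\setminus(C_1\cup\cdots\cup C_j)|$.
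By P5 and exchangeability, the $j$-th term has expectation $F\sum_t\pi_t\binom{K-j}{t}/\binom Kt$. Summing over $j$ proves the first inequality. The second follows from $\frac{K-t}{t+1}\ge\frac{K-t}{K}$ and from convexity in $t$.
\end{proof}

\subsection{Lower bound for colluding users}
Let $\kappa=1$ if $c=K-1$, and $\kappa=\coth^2(c/\sqrt K)$ otherwise. To pass from $c$ users to larger groups, we use the approximate inclusion-exclusion method of Linial and Nisan \cite{LN}.

\begin{lemma}\label{le-privacy}
For $0\le j<K$ and $0\le i\le r$,
\[
\E|V_j^i\cap\Omega_{d_{j+1}}|\le\frac{\kappa}{N-K}\,\E|V_j^i\setminus V_j^0|.
\]
\end{lemma}
\begin{proof}
Given $\dd$, choose an unrequested file $d_*$ uniformly and independently of everything else. Since $V_j^0$ lies in requested files,
$\E|V_j^i\cap\Omega_{d_*}|\le\E|V_j^i\setminus V_j^0|/(N-K)$.
It remains to compare $d_{j+1}$ with $d_*$.

Let $\U\subseteq[j]$ with $|\U|\le c$. By P4, given $\dd_\U$ and $(Y_k^i)_{k\in\U}$, each of $d_{j+1}$ and $d_*$ is uniform on the files not requested by $\U$. If $c=K-1$, taking $\U=[j]$ finishes the proof.

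In general, let $w(x)$ count the $k\le j$ with $x\in Y_k^i$. For $1\le s\le c$,
\[
\sum_{x\in\Omega_n}\binom{w(x)}{s}=\sum_{\U\subseteq[j],\,|\U|=s}\Big|\Omega_n\cap\bigcap_{k\in\U}Y_k^i\Big|.
\]
This has the same expectation for $n=d_{j+1}$ and $n=d_*$. The same is then true of $\sum_{x\in\Omega_n}q(w(x))$ for every polynomial $q$ of degree at most $c$ with $q(0)=0$. Let $\tau_c$ be the Chebyshev polynomial of degree $c$, and take
\[
q(w)=1-\delta\,\tau_c\Big(\frac{K+1-2w}{K-1}\Big),\qquad
\frac1\delta=\tau_c\Big(\frac{K+1}{K-1}\Big)=\cosh\big(2c\operatorname{artanh}(K^{-1/2})\big).
\]
Then $q(0)=0$ and $|q(w)-1|\le\delta$ for $1\le w\le K$. In both files, $x\in V_j^i$ if and only if $w(x)\ge1$. Therefore
\[
(1-\delta)\,\E|V_j^i\cap\Omega_{d_{j+1}}|\le(1+\delta)\,\E|V_j^i\cap\Omega_{d_*}|.
\]
Finally, $\frac{1+\delta}{1-\delta}=\coth^2\big(c\operatorname{artanh}(K^{-1/2})\big)\le\kappa$.
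\end{proof}

\begin{theorem}\label{th-collusion}
For $N>K$ and $1\le c\le K-1$,
\[
R_c^*\ge(1-\mu)\,G_K\left(\min\left\{1,\ \frac{\kappa N}{N-K}\cdot\frac{\mu}{1-\mu}\right\}\right).
\]
\end{theorem}
\begin{proof}
Let $R$ be achievable, and take $\theta=(N-K)/(\kappa r)$. For a sequence $u=(u^0,\ldots,u^r)$ and $0\le i\le r$, put
\[
\Lambda_i(u)=u^i-\sum_{l=1}^i\frac lr(u^l-u^{l-1})=\Big(1-\frac ir\Big)u^i+\frac1r\sum_{l=0}^{i-1}u^l.
\]
The second expression shows that $\Lambda_i$ is nondecreasing in every coordinate. Lemmas \ref{le-layers}(a) and \ref{le-privacy} give
\[
\frac1F\,\E|V_j^i\cap O_{j+1}|\le\sum_{l=1}^i\frac lr(\Phi_j^l-\Phi_j^{l-1}).
\]
Hence, by Lemma \ref{le-layers}(b),
\begin{equation}\label{eq-recursion}
\Phi_{j+1}^{i'}\ge\alpha_{i'}+\Lambda_i(\Phi_j)\qquad(i\le\min\{i',r\}).
\end{equation}

Define $\Psi_j^i=\sum_{l=0}^ia_lG_j(l/r)$ for $i\le r$. Since $G_{j+1}(p)=1+(1-p)G_j(p)$, we have $\Psi_{j+1}^i=\alpha_i+\Lambda_i(\Psi_j)$. Also $\Phi_0^i=\Psi_0^i=0$. Induction on $j$, using \eqref{eq-recursion} with $i'=i$, gives $\Phi_j^i\ge\Psi_j^i$. Now apply \eqref{eq-recursion} with $j=K-1$, $i=r$ and $i'=r+1$. With $x_l=\min\{l/r,1\}$ we obtain
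\[
R\ge\Phi_K^{r+1}\ge\Psi_K^r+a_{r+1}=\sum_{l=0}^{r+1}a_lG_K(x_l).
\]

Summing \eqref{eq-opt2} and taking expectations gives $\theta\sum_{l=1}^{r+1}(l-1)a_l\le M$. Thus
\[
\sum_{l=0}^{r+1}a_lx_l\le\frac{\kappa M}{N-K}+\frac1r .
\]
By Jensen's inequality, \eqref{eq-a} and the monotonicity of $G_K$,
\[
R\ge a\,G_K\Big(\frac1a\sum_la_lx_l\Big)\ge(1-\mu)\,G_K\left(\min\left\{1,\ \frac1{1-\mu}\Big(\frac{\kappa M}{N-K}+\frac1r\Big)\right\}\right).
\]
Letting $r\to\infty$ completes the proof.
\end{proof}

\subsection{Lower bound without collusion}
Theorem \ref{th-collusion} is weak when $c$ is small. The next bound needs only $c=1$. Its proof shows that privacy forces the caches to overlap, and that overlap costs rate.

\begin{theorem}\label{th-single}
Let $p>0$ satisfy $p+\frac{K+1}{3}p^2=\frac{\mu}{1-\mu}$. Then
\[
\liminf_{N\to\infty}R_1^*\ge(1-\mu)\left(K-\binom K2p\right).
\]
\end{theorem}
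\begin{proof}
Let $R$ be achievable. Put $\Gamma=\binom K2$ and $D=\sum_t\pi_t(t-1)^+$. For integers $0\le t\le K$,
\[
(K-t)-\frac{K-t}{t+1}=\frac{(K-1)t}{2}-\frac{(K+1)t(t-1)}{2(t+1)}\le\frac{(K-1)t}{2}-\frac{K+1}{3}(t-1)^+ .
\]
Lemma \ref{le-MN} therefore gives
\begin{equation}\label{eq-cost}
Ka-R+\frac{K+1}{3}D\le\Gamma(1-a).
\end{equation}
We next prove
\begin{equation}\label{eq-overlap}
Ka-R\le\sqrt{\Gamma a\,(D+K/N)}+\frac{\Gamma}{N-1}.
\end{equation}

Fix $\varepsilon>0$ and take $\theta=\varepsilon N$ and $r=\lceil\varepsilon^{-2}\rceil$. Put $\beta_i=\E|Y_k^i|/(NF)$. By \eqref{eq-opt1} and \eqref{eq-opt2},
\begin{equation}\label{eq-beta}
(l-1)\varepsilon a_l\le\beta_l-\beta_{l-1}\le l\varepsilon a_l\quad(1\le l\le r),\qquad a_{r+1}\le\frac1{r\varepsilon}\le\varepsilon.
\end{equation}
For $j\ne k$, P4 with $\U=\{k\}$ gives $\E|Y_k^i\cap\Omega_{d_j}|\le\E|Y_k^i|/(N-1)\le F(\beta_i+\frac1{N-1})$. Lemma \ref{le-layers}(b) and the union bound now give, for $0\le i\le r$,
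\begin{equation}\label{eq-low}
\Phi_K^i\ge K\alpha_i-\Gamma\sum_{l=1}^il\varepsilon a_l-\frac\Gamma{N-1}.
\end{equation}

For the layers above $i$, define
\[
\Delta_l=\frac1{NF}\,\E\Big[\sum_{k=1}^K|Y_k^l\cup O_k|-|V_K^l|\Big],\qquad D_l=\Delta_l-\Delta_{l-1}.
\]
A packet lying in $w$ of these sets contributes $(w-1)^+$ to the bracket. Hence $D_l\ge0$. Since $Y_k^r\subseteq C_k$ and $\sum_k|O_k|\le KF$, we also have $\sum_{l=1}^rD_l\le D+K/N$. By Lemma \ref{le-layers}(a) and \eqref{eq-beta},
\[
\Phi_K^l-\Phi_K^{l-1}\ge\frac{K(\beta_l-\beta_{l-1})-D_l}{l\varepsilon}\ge Ka_l-\frac{D_l+K\varepsilon a_l}{l\varepsilon}.
\]
Add these inequalities for $i<l\le r$ to \eqref{eq-low}. As $R\ge\Phi_K^r$ and $\alpha_r\ge a-\varepsilon$,
\[
Ka-R\le\Gamma\sum_{l=1}^il\varepsilon a_l+\sum_{l=i+1}^r\frac{D_l+K\varepsilon a_l}{l\varepsilon}+\frac\Gamma{N-1}+K\varepsilon .
\]
Fix $\gamma>0$ and average over $i=\min\{r,\lfloor\xi/\varepsilon\rfloor\}$, where $\xi$ is uniform on $[0,2\gamma]$. For $1\le l\le r$,
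\[
l\varepsilon\Pr(l\le i)=l\varepsilon\Big(1-\frac{l\varepsilon}{2\gamma}\Big)^+\le\frac\gamma2,\qquad \frac{\Pr(l>i)}{l\varepsilon}\le\frac1{2\gamma}.
\]
Consequently
\[
Ka-R\le\frac{\Gamma a\gamma}{2}+\frac{D+K/N+K\varepsilon}{2\gamma}+\frac\Gamma{N-1}+K\varepsilon .
\]
The numbers $a$ and $D$ do not depend on $\varepsilon$. Letting $\varepsilon\to0$ and minimizing over $\gamma$ proves \eqref{eq-overlap}.

Choose library sizes $N\to\infty$ and achievable rates converging to the limit inferior. Pass to a subsequence on which $a$ and $D$ converge, and keep the same letters for the limits. Write $R=a(K-\Gamma x)$. If $x>0$, then \eqref{eq-overlap} gives $D\ge\Gamma ax^2$, and \eqref{eq-cost} gives
\[
x+\frac{K+1}{3}x^2\le\frac{1-a}{a}\le\frac\mu{1-\mu}.
\]
So $x\le p$ in every case. Since $K-\Gamma x\ge0$ and $a\ge1-\mu$, we conclude that $R\ge(1-\mu)(K-\Gamma p)$.
\end{proof}

\section{Optimality of the constructions}\label{sec-opt}
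\subsection{The case of many users and large coalitions}
\begin{theorem}\label{th-main}
For $N>K$, $1\le c\le K-1$ and $0<\mu<1$, the minimum rate under uncoded placement satisfies
\[
\Big(1-\frac1{\sqrt K}\Big)\Big(1-\frac KN\Big)\tanh^2\Big(\frac c{\sqrt K}\Big)\,\Rd(K,\mu)\ \le\ R_c^*(K,N,\mu)\ \le\ \Rd(K,\mu).
\]
The hyperbolic factor can be omitted if $c=K-1$. Both bounds also hold if privacy and decoding are required for all demands.
\end{theorem}
\begin{proof}
Corollary \ref{cor-dec} gives the upper bound, for all demands. The lower bound only needs to be proved for distinct demands.

Suppose that $\mu\ge K^{-1/2}$. Since $\Rd\le(1-\mu)/\mu$, Lemma \ref{le-MN} gives $R_c^*/\Rd\ge K\mu/(1+K\mu)\ge1-K^{-1/2}$.

Suppose that $\mu<K^{-1/2}$, and let $x$ be the argument of $G_K$ in Theorem \ref{th-collusion}. Then $x\ge\mu$, so $xG_K(x)\ge\mu G_K(\mu)$. Hence
\[
\frac{R_c^*}{\Rd}\ge\frac{G_K(x)}{G_K(\mu)}\ge\frac\mu x\ge\frac{(1-\mu)(1-K/N)}{\kappa}.\qedhere
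\]
\end{proof}

\subsection{The case of two users}
\begin{theorem}\label{th-two}
For two users with distinct demands and uncoded placement,
\[
\lim_{N\to\infty}R_1^*(2,N,\mu)=
\begin{cases}
\frac12\Big(5(1-\mu)-\sqrt{(1-\mu)(1+3\mu)}\Big), & 0<\mu\le\frac23,\\[2pt]
1-\mu, & \frac23\le\mu<1.
\end{cases}
\]
\end{theorem}
\begin{proof}
For $\mu\le2/3$, both \eqref{eq-upper} and Theorem \ref{th-single} give $(1-\mu)(2-p)$ with $p+p^2=\mu/(1-\mu)$. Solving for $p$ gives the formula. For $\mu\ge2/3$, use \eqref{eq-large} and Lemma \ref{le-MN}.
\end{proof}

The first branch is an arc of an ellipse. Because it is strictly convex, memory sharing among finitely many points cannot produce it. The arc ends at $(2/3,1/3)$, the point realized by the two-user SPDA of \cite{CLW}.

\subsection{The case of small caches}
\begin{corollary}\label{cor-small}
Fix $K$ and $c$, and put $\nu=\mu/(1-\mu)$. For distinct demands and uncoded placement, both $\liminf_{N\to\infty}R_c^*$ and $\limsup_{N\to\infty}R_c^*$ equal
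\[
(1-\mu)\left(K-\binom K2\nu+\binom{K+1}{3}\nu^2\right)+O(\mu^3)\qquad\text{as }\mu\to0.
\]
\end{corollary}
\begin{proof}
In Theorem \ref{th-single} we have $p=\nu-\frac{K+1}{3}\nu^2+O(\nu^3)$. In \eqref{eq-upper} we have $p=\nu-\nu^2+O(\nu^3)$ and $G_K(p)=K-\binom K2p+\binom K3p^2+O(p^3)$. The bounds agree because $\frac{K+1}3\binom K2=\binom K2+\binom K3=\binom{K+1}3$.
\end{proof}

\subsection{Performance analyses}
First fix $\mu<1/2$. The method of \cite{CLW} has rate at least $K(1-2\mu)$, whereas Corollary \ref{cor-dec} gives at most $(1-\mu)/\mu+\varepsilon$ for every $K$. For instance, $L=10$ and $t=2K$ give memory ratio at most $0.3$ and rate less than $4$, for all $K$ and $N$. The price is a subpacketization $\binom{10K}{2K}$, which is independent of $N$ but larger than that of the SPDAs in Table \ref{tab-known}.

Next let $\mu=m/K$ for a fixed positive integer $m$, and let $N\to\infty$ and then $K\to\infty$. With coded placement, memory sharing among the points of \cite[Theorem 1]{YT} listed in Table \ref{tab-known} gives $R/K\to1/(1+m)$. That scheme is private against every coalition, and one common key makes it secure. With uncoded placement and $c/\sqrt K\to\infty$, Theorem \ref{th-main} gives $R_c^*/K\to(1-e^{-m})/m$. For $c=1$, Theorem \ref{th-single} and Lemma \ref{le-MN} give the limiting lower bound
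\[
\max\left\{\frac{7-\sqrt{9+12m}}{4},\ \frac1{1+m}\right\}.
\]

\begin{table}[!htbp]
\centering
\caption{Limiting rate per user at $\mu=m/K$}\label{tab-compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $m=1$ & $m=2$ & $m=3$\\ \hline
SPDA with unicast \cite{CLW} & $1$ & $1$ & $1$\\ \hline
Uncoded placement, optimum for $c/\sqrt K\to\infty$ & $0.632$ & $0.432$ & $0.317$\\ \hline
Uncoded placement, lower bound for $c=1$ & $0.604$ & $0.333$ & $0.250$\\ \hline
Coded placement \cite{YT} & $0.500$ & $0.333$ & $0.250$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab-compare} shows the values. Against large coalitions at $m=2$, uncoded placement needs $\frac32(1-e^{-2})>1.29$ times the rate of \cite{YT}. Even without collusion, at $m=1$ it needs at least $(7-\sqrt{21})/2>1.2$ times that rate. Thus one file of coded data in each cache saves a constant fraction of the rate, however large the library is, and no supply of keys independent of the library can replace it.

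\section{Conclusion}\label{sec-conclusion}
We studied secure coded caching with uncoded placement, long packets and free keys, under demand privacy for every realization of the library. When $K$, $N/K$ and $c/\sqrt K$ grow, the minimum rate is asymptotically the decentralized rate. It can be approached at every memory ratio with a subpacketization independent of the file number. For distinct demands and $N\to\infty$ we also found the exact two-user tradeoff, and the small-cache rate to second order for every $K$. It remains open whether the decentralized rate is asymptotically optimal without collusion, and what the exact tradeoff is for fixed $K\ge3$.

\end{document}
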